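\documentclass[11pt]{amsart}
\usepackage{amsmath, amssymb, amsthm, mathtools, hyperref, cite, enumitem}
\usepackage[paper=a4paper,left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathcal C}
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\x}{\bs{x}}
\newcommand{\y}{\bs{y}}
\newcommand{\Irr}{\operatorname{Irr}}
\newcommand{\win}{\operatorname{in}}
\newcommand{\wout}{\operatorname{out}}
\newcommand{\wst}{\mathrm{start}}
\newcommand{\leqthree}{{\leqslant\!3}}
\newcommand{\defeq}{\coloneqq}
\newcommand{\myqed}{\hfill$\blacktriangle$}
\renewcommand{\le}{\leqslant}
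\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Short tandem duplications and input constraints]
{On the Optimality of Irreducible Strings Under Short Tandem Duplications and Input Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{94A24, 94A40, 94B25, 68R15, 03D35.}
\keywords{Tandem duplication, DNA storage, zero-error capacity, constrained
code, irreducible string, undecidability.}

\begin{abstract}
Kova\v{c}evi\'{c} proved that irreducible strings (those avoiding $aa$, $abab$,
and $abcabc$) achieve the zero-error capacity of the channel that makes
arbitrarily many tandem duplications of length $\leqthree$.
We determine how far this theorem extends when the codewords must lie in a
prescribed set $S$ that contains the duplication roots of its members.
Let $\rho$ be the growth rate of the irreducible strings in $S$, and let
$\iota_3 = 0.551\ldots$ be that of all ternary irreducible strings.
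The theorem carries over whenever $\rho \ge \iota_3$.
For every $\rho < \iota_3$ we construct such sets $S$ in which irreducible
strings are suboptimal by an exponential factor, and for every alphabet size
$q \ge 3$ we find the largest capacity possible for a given $\rho$.
We also show that, for every rational $\rho \in (0, \iota_3)$, it is
undecidable whether irreducible strings achieve the capacity, even if $S$ is
ternary and is given by a finite list of forbidden substrings (with end markers).
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Data stored in the DNA of a living organism is exposed to tandem duplications,
mutations that insert a copy of a segment beside the original.
Jain, Farnoud, Schwartz, and Bruck \cite{jain} showed that undoing duplications
of length $\leqthree$ always leads to a unique irreducible string, the root, so
that irreducible strings form a code correcting any number of these errors.
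Chee, Chrisnata, Kiah, and Nguyen \cite{chee} found larger codes in which several
codewords share a root.
Kova\v{c}evi\'{c} \cite{kovacevic} then proved that such gains are always
subexponential: over $q \ge 3$ symbols, the zero-error capacity equals the growth
rate $\iota_q$ of the irreducible strings.
These strings are also the basis of efficient encoders \cite{chee2} and of codes
correcting additional errors \cite{tang, tang2}.

A storage system usually restricts the strings that may be written \cite{marcus},
and one would like to know whether irreducible strings remain optimal under such
restrictions.
Let $S$ be the set of allowed inputs, and assume that it contains the root of each
of its members.
For duplications of one fixed length, or of length ${\le\!2}$, the irreducible
strings in $S$ are always optimal in rate, because strings with the same root are
then confusable \cite{jain}.
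For length $\leqthree$, the proof in \cite{kovacevic} rests instead on a numerical
inequality, which is tight for $q = 3$.
It says that a symbol spent on duplications carries at most
$\iota_3 = 0.551\ldots$ bits, and so no more than a symbol spent on the root.

We show that this constant is the exact limit of the theorem.
Let $\rho$ be the growth rate of the irreducible strings in $S$.
If $\rho \ge \iota_3$, they achieve the capacity, essentially by the argument of
\cite{kovacevic}.
Our main contribution concerns $\rho < \iota_3$.
For every such $\rho$ and every $q \ge 3$ we construct constraints whose capacity
exceeds $\rho$, and we prove that no constraint with the same $q$ and $\rho$ does
better (Theorem~\ref{thm:main}).
For $q \ge 5$ the largest capacity is
\begin{equation}
\label{eq:closed}
  \frac{1}{2} \log_2 \frac{2^{\rho} + \sqrt{4^{\rho} + 2^{\rho+2}}}{2} .
\end{equation}
The failure occurs already for very simple constraints.
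Forbidding the single substring $10$ over the ternary alphabet leaves boundedly
many irreducible strings of each length, while the capacity is at least $0.168$
(Example~\ref{ex:10}).
Finally, we show that below the threshold there is no effective criterion for
optimality: for each rational $\rho \in (0, \iota_3)$ the question is undecidable
for ternary constraints of finite type (Theorem~\ref{thm:undec}).

Zero-error capacity with constrained inputs has been studied for other channels,
e.g., in \cite{cohen}, and the computability of capacities in \cite{elkouss, boche}.
To our knowledge, neither an exponential gain over irreducible strings nor an
undecidability result has been reported for the present model.

\subsection{Model description}

Let $\A_q \defeq \{0, \ldots, q-1\}$, where $q \ge 3$, let $\A_q^*$ be the set of
finite strings over $\A_q$, and write $|\x|$ for the length of $\x$.
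A \emph{duplication} turns $\bs{u}\bs{v}\bs{w}$ into $\bs{u}\bs{v}\bs{v}\bs{w}$,
where $1 \le |\bs{v}| \le 3$.
The channel may apply any finite sequence of duplications to its input $\x$.
The set $D^*(\x)$ of possible outputs is the \emph{descendant cone} of $\x$, and
$D^*(X) \defeq \bigcup_{\x \in X} D^*(\x)$.

A string is \emph{irreducible} if it has no substring $\bs{v}\bs{v}$ with
$1 \le |\bs{v}| \le 3$, and $\Irr_q$ is the set of irreducible strings.
Every string $\y$ lies in the cone of exactly one irreducible string, its
\emph{root} $R(\y)$ \cite[Thm~24]{jain}.

\subsection{Constrained inputs and error-free communication}

Two strings are \emph{confusable} if their cones intersect, and a set of pairwise
non-confusable strings is a \emph{zero-error code} \cite{shannon}.
Strings with different roots are non-confusable.
We allow a code to contain strings of different lengths, unless its length is
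specified.

Logarithms are to the base $2$.
The \emph{growth rate} of $X \subseteq \A_q^*$ is
$\limsup_{n\to\infty} \frac1n \log \max\{1, |X \cap \A_q^n|\}$.
For $0 < z < 1$, divergence of $\sum_{\x \in X} z^{|\x|}$ implies that this rate
is at least $-\log z$.

A \emph{constraint} is a set $S \subseteq \A_q^*$.
It is \emph{root-closed} if $R(\y) \in S$ for all $\y \in S$.
Let $M_n(S)$ be the largest size of a zero-error code in $S \cap \A_q^n$.
The zero-error capacity under the constraint $S$ is
\begin{equation}
  C(S) \defeq \limsup_{n \to \infty} \frac1n \log \max\{1, M_n(S)\} .
\end{equation}
We denote by $\iota(S)$ the growth rate of $S \cap \Irr_q$, so that
$C(S) \ge \iota(S)$.
With $\iota_q \defeq \iota(\A_q^*)$, the theorem of \cite{kovacevic} reads
$C(\A_q^*) = \iota_q$.

A set of strings is of \emph{finite type} if, for some finite list of forbidden
strings, it consists of all $\x$ such that $\#\x\#$ has no substring on the list.
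Here $\#$ is an end marker, which lets the list restrict prefixes and suffixes as
well.

\section{Irreducible strings and their regions}
\label{sec:roots}

It is known that $\iota_3 = \log r$, where $r = 1.4655\ldots$ is the real solution
of $r^3 = r^2 + 1$ (see \cite{chee2, kovacevic}).
We shall use this equation in the forms
\begin{equation}
\label{eq:r}
  r^{-1} + r^{-3} = 1 , \qquad r^{-2} + r^{-4} = r^{-1} , \qquad
  r^{-2} + r^{-3} + r^{-4} = 1 .
\end{equation}

A \emph{bridge} in a string is an occurrence of $a\,b^k c$, where $k \ge 1$ and
$a, b, c$ are distinct symbols.
Bridges thus correspond to the maximal runs whose two neighbors exist and differ,
and we order them by the positions of these runs.
The bridge $a\,b^k c$ has \emph{type} $abc$; it is \emph{intact} if $k = 1$ and
\emph{broken} otherwise.
Two consecutive bridges are \emph{linked} if their types have the form $abc$, $bca$.
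A \emph{region} is a maximal sequence of consecutive bridges in which each is linked
to the next, and its \emph{size} is the number of its bridges.
This is a variant of the notion of region introduced in \cite{chee}.

\begin{example}
The bridges of $0\,1\,1\,2\,0\,2\,1$ are $0112$, $120$, and $021$.
The first is broken and is linked to the second.
The string has two regions, of sizes $2$ and $1$.
\myqed
\end{example}

Call a string \emph{reduced} if it has no substring $aa$ or $abab$.
In a reduced string all bridges are intact, and of any two adjacent interior symbols
at least one is the middle of a bridge.
A bridge $abc$ is therefore followed by the next bridge in one of the following ways:
\begin{subequations}
\label{eq:cont}
\begin{alignat}{3}
\label{eq:link}
  &a\,b\,c\,a ,       &\qquad& \text{next type } bca , &\qquad& \text{one way;} \\
\label{eq:near}
  &a\,b\,c\,d ,       && \text{next type } bcd ,  && d \notin \{a,b,c\}, \ q-3 \text{ ways;} \\
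\label{eq:far}
  &a\,b\,c\,b\,d ,    && \text{next type } cbd ,  && d \notin \{b,c\}, \ q-2 \text{ ways.}
\end{alignat}
\end{subequations}
Only \eqref{eq:link} gives linked bridges.
Conversely, any sequence of these continuations produces a reduced string.

\begin{lemma}
\label{lem:reduced}
A reduced string is determined by its set of symbols, its first and last symbol,
and the sequence of types of its bridges.
It is irreducible if and only if all its regions have size at most $3$.
\end{lemma}
\begin{proof}
A nonempty reduced string without bridges has the form $a$, $ab$, or $aba$, and the
first claim is clear for these.
Otherwise, by \eqref{eq:cont}, the types determine the string from its first bridge
to its last.
If the first bridge is $abc$, the string begins with $abc$ or with $babc$, and its
first symbol tells which.
The other end is symmetric.
For the second claim, a substring $abcabc$ of a reduced string has $a, b, c$ distinct,
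so it is the same thing as four consecutive linked bridges.
\end{proof}

A \emph{tile} $\tau$ consists of a size $s_\tau \in \{1,2,3\}$ and one of the $2q-5$
ways \eqref{eq:near}, \eqref{eq:far} of starting a new region, the admissible symbols
$d$ being numbered in increasing order.
To append a tile to a string ending in a bridge, we apply \eqref{eq:link} $s_\tau - 1$
times and then start a new region in the specified way.
The number of symbols added is the \emph{length} $\lambda_\tau$ of the tile.
For each $s$, the set $\T_q$ of tiles thus has $q-3$ tiles of size $s$ and length $s$,
and $q-2$ tiles of size $s$ and length $s+1$.
Let $\x(\tau_1 \cdots \tau_k)$ be the result of appending $\tau_1, \ldots, \tau_k$
to $012$.

\begin{lemma}
\label{lem:tiles}
The strings $\x(\tau_1 \cdots \tau_k)$, $k \ge 0$, are distinct and irreducible.
The string $\x(\tau_1 \cdots \tau_k)$ has length $3 + \sum_i \lambda_{\tau_i}$ and
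regions of sizes $s_{\tau_1}, \ldots, s_{\tau_k}, 1$.
Conversely, the first $k$ regions of an irreducible string with $k+1$ regions define a
sequence $\tau_1 \cdots \tau_k$ of tiles.
Each sequence arises from at most $12 q^3$ strings, whose lengths lie between
$3 + \sum_i \lambda_{\tau_i}$ and $7 + \sum_i \lambda_{\tau_i}$.
\end{lemma}
\begin{proof}
This follows from \eqref{eq:cont} and the proof of Lemma~\ref{lem:reduced}.
Given the tiles, it remains to specify the type of the first bridge, the size of the
last region, and whether there is an extra symbol at either end.
\end{proof}

\section{Non-confusable strings in a descendant cone}
\label{sec:cone}

In this section we find the best code in a given cone when each codeword is weighted
exponentially in its length (Proposition~\ref{prop:cone}).
Call a region \emph{live} if it has an intact bridge, and \emph{dead} otherwise.

\begin{lemma}
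\label{lem:step}
Consider a duplication $\bs{u}\bs{v}\bs{w} \to \bs{u}\bs{v}\bs{v}\bs{w}$.
\begin{enumerate}[label=\textnormal{(\roman*)}, leftmargin=0.9cm]
\item
If $\bs{v}$ has at most two distinct symbols, the sequence of types of bridges does
not change.
No broken bridge becomes intact, and at most one intact bridge becomes broken.
\item
Otherwise $\bs{v} = abc$ is an intact bridge.
Three intact bridges of types $abc$, $bca$, $cab$ are inserted just before it, and all
old bridges keep their type and status.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\bs{v}$ has only one distinct symbol, one run gets longer and nothing else changes.
Otherwise write $\bs{v} = \bs{v}_1 \bs{v}_2$, where $\bs{v}_1$ is the first run of
$\bs{v}$.
Say $\bs{v}_1$ consists of $a$'s and $\bs{v}_2$ begins with $b$.
The duplication inserts $\bs{v}_2 \bs{v}_1$, which begins with $b$ and ends with $a$,
between $\bs{u}\bs{v}_1$ and $\bs{v}_2 \bs{w}$.
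All old runs thus keep their lengths and their neighboring symbols.
If $\bs{v}$ uses only $a$ and $b$, each new run has two equal neighbors.
If $\bs{v} = abc$, the three new runs give the three bridges stated.
\end{proof}

Fix an irreducible string $\x$ with regions of sizes $s_1, \ldots, s_k$.
By Lemma~\ref{lem:step}, every $\y \in D^*(\x)$ also has $k$ regions.
Its $i$th region begins with a bridge of the same type as in $\x$ and has size
$s_i + 3 j_i$ for an integer $j_i = j_i(\y) \ge 0$, which we call its \emph{level}.
Levels never decrease under duplications, and a dead region stays dead and keeps its
level.

A derivation of $\y$ from $\x$ has $\sum_i j_i$ duplications of kind (ii), and a
separate duplication of kind (i) for each broken bridge of $\y$.
Hence
\begin{equation}
\label{eq:cost}
  |\y| - |\x| \ \ge \sum_{i \text{ live}} 3 j_i + \sum_{i \text{ dead}} (s_i + 6 j_i) .
\end{equation}
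Every choice of levels and of the set of dead regions is realized with equality in
\eqref{eq:cost}: first raise the levels, and then double the middle symbol of every
bridge in the regions that are to be dead.

The next criterion is due to Chee et al.\ \cite[Cor.~11 and 12]{chee}, who state it
recursively.
We include a proof in the present notation.

\begin{lemma}
\label{lem:criterion}
Two strings in $D^*(\x)$ are non-confusable if and only if some region is dead in one
of them and has a higher level in the other.
\end{lemma}
\begin{proof}
If there is such a region, it has a higher level in every descendant of the second
string than in any descendant of the first.
Suppose there is none.
Then, wherever the levels differ, the region of lower level is live, and we can equalize
the levels by duplications of kind (ii).
The two resulting strings have the same sequence of types of bridges.
They also have the same set of symbols and the same first and last symbol, since
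duplications preserve these.
Undo duplications of length ${\le\!2}$ in both until they are reduced.
By Lemmas \ref{lem:step}(i) and \ref{lem:reduced}, we arrive at the same string.
Two strings obtained from one reduced string by duplications of length ${\le\!2}$ have
a common descendant (\cite{jain}; see also \cite[Prop.~2(ii)]{chee}), which completes
the proof.
\end{proof}

For $s \in \{1,2,3\}$ and $0 < z < 1$, define
\begin{equation}
\label{eq:omega}
  \omega_s(z) \defeq \sum_{j=0}^{\infty} \max\big\{ z^{s+6j} ,\ z^{3j}(1 - z^3) \big\} .
\end{equation}
Let $J_s$ be the least $j \ge 0$ with $z^{s+3j} \le 1 - z^3$.
The first term in the maximum is the larger one exactly for $j < J_s$, so
\begin{equation}
\label{eq:omega2}
  \omega_s(z) = z^{3 J_s} + \sum_{j < J_s} z^{s+6j}
              = \max_{J \ge 0} \Big\{ z^{3J} + \sum_{j < J} z^{s+6j} \Big\} .
\end{equation}
The functions $\omega_s$ are continuous and non-decreasing, tend to infinity as
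$z \to 1$, and satisfy $\omega_1 \ge \omega_2 \ge \omega_3 \ge 1$.
By \eqref{eq:r},
\begin{equation}
\label{eq:edge}
  \omega_1(z) = 1 \ \text{ for } z \le 1/r , \qquad
  \omega_1(z) \ge z + z^3 > 1 \ \text{ for } z > 1/r .
\end{equation}
Put $\omega_{\x}(z) \defeq \prod_{i=1}^k \omega_{s_i}(z)$.
The upper bound in the following statement adapts the coin-tossing argument of
\cite{kovacevic}, which for set-pair systems goes back to Tuza \cite{tuza}.

\begin{proposition}
\label{prop:cone}
Let $\x$ be irreducible and $0 < z < 1$.
The maximum of $\sum_{\y \in \C} z^{|\y| - |\x|}$ over all zero-error codes
$\C \subseteq D^*(\x)$ equals $\omega_{\x}(z)$.
\end{proposition}
\begin{proof}
For each $i$, let the $i$th region be either dead with a level smaller than $J_{s_i}$,
or live with level $J_{s_i}$.
For each combination of these choices take one string attaining equality in
\eqref{eq:cost}.
Any two of these strings have different levels in some region, and the region of lower
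level is dead.
They therefore form a zero-error code, whose weight is $\omega_{\x}(z)$ by
\eqref{eq:omega2}.

For the upper bound, let $Y_1, \ldots, Y_k$ be independent random variables with
\[
  \Pr\{Y_i = j\} = \max\big\{ z^{s_i+6j} ,\ z^{3j}(1 - z^3) \big\} \big/ \omega_{s_i}(z) ,
  \qquad j \ge 0 .
\]
For $\y \in \C$, let $A_{\y}$ be the event that $Y_i = j_i(\y)$ for all dead regions of
$\y$ and $Y_i \ge j_i(\y)$ for all live ones.
Since $\Pr\{Y_i \ge j\} \ge z^{3j} / \omega_{s_i}(z)$, the inequality \eqref{eq:cost}
gives $\Pr\{A_{\y}\} \ge z^{|\y| - |\x|} / \omega_{\x}(z)$.
By Lemma~\ref{lem:criterion} these events are pairwise disjoint, so their probabilities
sum to at most $1$.
\end{proof}

\begin{example}
\label{ex:10}
Let $S$ be the set of ternary strings that avoid $10$.
Undoing a duplication creates no new substring of length $2$, so $S$ is root-closed.

In an irreducible member of $S$, only $2$ can precede $0$, and only $2$ can follow $1$.
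If $01$ occurs with three symbols on each side, it is the middle of $a\,2012\,b$.
Here $a = 0$ forces $2020$, $b = 1$ forces $1212$, and the remaining case is $120120$.
So, apart from boundedly many symbols at the ends, every second symbol is $2$ and the
string is periodic with period $1202$.
There are thus boundedly many irreducible strings of each length, and $\iota(S) = 0$.

On the other hand, all concatenations of the blocks $12202$ and $1201202$ belong to $S$.
Those with $k$ blocks have the root $(1202)^k$, in which each bridge $120$ forms a region
of its own.
The first block makes this region dead, and the second raises its level.
The concatenations therefore form a zero-error code, and $C(S) \ge -\log z = 0.168\ldots$,
where $z^5 + z^7 = 1$.
\myqed
\end{example}

\section{Zero-error capacity under root-closed constraints}
\label{sec:capacity}

For $X \subseteq \Irr_q$ and $0 < z < 1$, put
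$F_X(z) \defeq \sum_{\x \in X} z^{|\x|} \omega_{\x}(z)$.

\begin{lemma}
\label{lem:series}
If $F_X(z) < \infty$, then $C(D^*(X)) \le -\log z$.
If $F_X(z) = \infty$, then $C(D^*(X)) \ge -\log z$.
\end{lemma}
\begin{proof}
Applying Proposition~\ref{prop:cone} in each cone gives $M_n(D^*(X))\, z^n \le F_X(z)$.
The union over $\x \in X$ of the optimal codes from that proposition is a zero-error code
$\C$ with $\sum_{\y \in \C} z^{|\y|} = F_X(z)$.
If this sum diverges, $\C$ has growth rate at least $-\log z$.
\end{proof}

For a probability distribution $p$ on $\T_q$, let $H(p)$ be its entropy and
$\lambda(p) \defeq \sum_\tau p_\tau \lambda_\tau$, so that $1 \le \lambda(p) \le 4$.
For $\rho \ge 0$ define
\begin{equation}
\label{eq:psi}
  \psi_\rho(p, z) \defeq \min\{ H(p), \rho \lambda(p) \}
     + \sum_{\tau \in \T_q} p_\tau \log\!\big( z^{\lambda_\tau} \omega_{s_\tau}(z) \big) .
\end{equation}
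This function is continuous, and it is strictly increasing in $z$.
Hence $\max_p \psi_\rho(p, z)$ is continuous and increases strictly from $-\infty$ to
$\infty$ as $z$ runs through $(0,1)$.
Let $z_\rho$ be its unique zero, and let
\begin{equation}
  \varphi_q(\rho) \defeq -\log z_\rho .
\end{equation}

\begin{theorem}
\label{thm:main}
Let $q \ge 3$ and $0 \le \rho \le \iota_q$.
The maximum of $C(S)$ over all root-closed constraints $S \subseteq \A_q^*$ with
$\iota(S) = \rho$ equals $\varphi_q(\rho)$.
Moreover:
\begin{enumerate}[label=\textnormal{(\alph*)}, leftmargin=0.9cm]
\item if $\rho \ge \iota_3$, then $\varphi_q(\rho) = \rho$;
\item if $\rho < \iota_3$, then $\varphi_q(\rho) > \rho$;
\item if $\rho \le \iota_3$ and $q \ge 5$, or if $\rho = 0$ and $q = 4$, then
$\varphi_q(\rho)$ is given by \eqref{eq:closed}.
\end{enumerate}
\end{theorem}
\begin{proof}
We use two standard facts about sequences of $k$ tiles.
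They have at most $(k+1)^{|\T_q|}$ different empirical distributions, and the number of
sequences with a given empirical distribution $p$ lies between
$(k+1)^{-|\T_q|} 2^{k H(p)}$ and $2^{k H(p)}$.

We begin with the construction.
Choose $p$ with $\psi_\rho(p, z_\rho) = 0$, and for each $k \ge 1$ choose an empirical
distribution $p_k$ of $k$ tiles so that $p_k \to p$.
Let $B_k$ consist of $\lfloor 2^{\rho k \lambda(p_k)} \rfloor$ sequences of $k$ tiles with
this distribution, or of all of them if there are fewer.
Let $X$ contain the strings $\x(\bs{\tau})$ for all $k$ and all $\bs{\tau} \in B_k$.
For each $n$, include in $X$ also a set of $\lfloor 2^{\rho n} \rfloor$ irreducible strings
of length $n$, or all of them if there are fewer.
Then $X$ has at most $(n+1) 2^{\rho n}$ strings of length $n$, and since $\rho \le \iota_q$,
its growth rate is exactly $\rho$.
The constraint $S = D^*(X)$ is root-closed and $S \cap \Irr_q = X$.
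For $z > z_\rho$ we have $\psi_\rho(p, z) > 0$, and so
\begin{equation}
\label{eq:block}
  \sum_{\bs{\tau} \in B_k} \prod_{i=1}^k z^{\lambda_{\tau_i}} \omega_{s_{\tau_i}}(z)
    = 2^{k \psi_\rho(p, z) + o(k)} \longrightarrow \infty .
\end{equation}
By Lemma~\ref{lem:tiles}, this implies $F_X(z) = \infty$.
Lemma~\ref{lem:series}, with $z$ decreasing to $z_\rho$, gives $C(S) \ge \varphi_q(\rho)$.

For the converse, let $S$ be any root-closed constraint with $\iota(S) = \rho$, and let
$X = S \cap \Irr_q$, so that $S \subseteq D^*(X)$.
Fix $z < z_\rho$ and write $\max_p \psi_\rho(p, z) = -\delta < 0$.
The set $X$ has $O(2^{(\rho + \delta/8) n})$ strings of length $n$.
Consider its strings with $k+1$ regions whose $k$ tiles have empirical distribution $p$.
By Lemma~\ref{lem:tiles} and the bound $\lambda(p) \le 4$, their number is
\[
  O\big( 2^{k \min\{H(p),\, \rho \lambda(p)\} + k \delta / 2} \big) ,
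\]
uniformly in $k$ and $p$.
Each of them contributes at most
$\omega_1(z) \prod_\tau ( z^{\lambda_\tau} \omega_{s_\tau}(z) )^{k p_\tau}$ to $F_X(z)$, so
together they contribute $O(2^{-k\delta/2})$.
Summing over $p$ and $k$, and adding the finitely many strings with at most one region,
we get $F_X(z) < \infty$.
Lemma~\ref{lem:series}, with $z$ increasing to $z_\rho$, gives $C(S) \le \varphi_q(\rho)$.

It remains to evaluate $\varphi_q$.

(a)
Let $z = 2^{-\rho} \le 1/r$.
By \eqref{eq:edge} all $\omega_s(z)$ equal $1$, so $\psi_\rho(p, z) \le 0$ for every $p$,
and $\varphi_q(\rho) \le \rho$.
The reverse inequality follows from $C(S) \ge \iota(S)$.

(b)
Since $z_\rho < 1$, we may assume that $\rho > 0$.
Let $z = 2^{-\rho} > 1/r$.
For each $s \in \{1,2,3\}$, give probability $r^{-(s+1)}$ to one tile of size $s$ and length
$s+1$.
By \eqref{eq:r} this defines a distribution $p$, and
$H(p) = \iota_3 \lambda(p) > \rho \lambda(p)$.
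Hence $\psi_\rho(p, z) \ge r^{-2} \log(z + z^3) > 0$, which means that $z_\rho < z$.

(c)
Let $z$ be the positive solution of $2^\rho (z^2 + z^4) = 1$, so that $-\log z$ is the
quantity \eqref{eq:closed}.
From $\rho \le \iota_3$ and \eqref{eq:r} we get $z \ge 1/r$, and from $\rho \ge 0$ we get
$z^4 \le 1 - z^2 \le 1 - z^3$, i.e., $J_1 \le 1$.
Thus $\omega_1(z) = z + z^3$, $2^\rho z\, \omega_1(z) = 1$, and $2^\rho z \le 1$.
For every $p$,
\[
  \psi_\rho(p, z) \le \sum_\tau p_\tau \log\!\big( (2^\rho z)^{\lambda_\tau} \omega_1(z) \big)
    \le \log\!\big( 2^\rho z\, \omega_1(z) \big) = 0 .
\]
Equality holds for the uniform distribution on the $q-3$ tiles of length $1$, because
$\log(q-3) \ge \rho$ in the cases stated.
Hence $z = z_\rho$.
\end{proof}

For example, when the irreducible strings in $S$ have rate zero, the capacity can be as
large as $\frac12 \log \frac{1+\sqrt5}{2} = 0.347\ldots$ if $q \ge 4$.
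For $q = 3$ the equation for $z_0$ is $z^2 \omega_1(z) = 1$.
At its solution $J_1 = 2$, so it reads $z^3 + z^8 + z^9 = 1$, and
$\varphi_3(0) = 0.264\ldots$\,.

\begin{remark}
The value $\varphi_q(\rho)$ is approached by constraints recognized by finite automata.
Given $z > z_\rho$, fix $k$ for which the sum in \eqref{eq:block} exceeds $1$.
Let $X$ consist of the strings $\x(\bs{\tau})$, where $\bs{\tau}$ is a concatenation of
members of $B_k$.
Let $S$ consist of $X$ and of the codes constructed for these roots in
Proposition~\ref{prop:cone}.
Then $S$ is root-closed, $\iota(S) \le \rho$, and $C(S) \ge -\log z$.
Each region is modified in one of finitely many ways, independently of the others, so $S$
is a regular language.
\myqed
\end{remark}

\begin{remark}
A strict gain needs no special choice of roots.
Suppose that $X \subseteq \Irr_q$ has growth rate $\rho \in (0, \iota_3)$ and that, for some
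$\delta > 0$, every long string $\x \in X$ has at least $\delta |\x|$ regions of size $1$.
For $z$ slightly smaller than $2^{-\rho}$ we still have $z (z + z^3)^\delta > 2^{-\rho}$.
Hence $F_X(z) = \infty$ and $C(D^*(X)) > \rho$.
\myqed
\end{remark}

\section{Constraints of finite type below the threshold}
\label{sec:undec}

We now show that the failure of optimality occurs for constraints of finite type at every
rational rate in $(0, \iota_3)$, and that it cannot be detected by an algorithm.
In this section $q = 3$.
A ternary constraint of finite type remains one over any larger alphabet.

There is now one tile of each size.
We denote the tiles of sizes $1, 2, 3$ by $*, \mathsf{2}, \mathsf{3}$; their lengths are
$2, 3, 4$.
Borrowing notation from \cite{kovacevic}, we may replace a tile $*$ by the mark $l_1$,
meaning that the middle symbol of its bridge is doubled, or by the mark $l_3$, meaning that
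the bridge is duplicated.
A string $\bs{\sigma}$ over $\{*, l_1, l_3, \mathsf{2}, \mathsf{3}\}$ thus defines a ternary
string $\y(\bs{\sigma})$.
Its root is $\x(\bs{\tau})$, where $\bs{\tau}$ is $\bs{\sigma}$ with all marks replaced by $*$.

Two strings of marks and tiles \emph{clash} if, at some position, one has $l_1$ and the other
has $l_3$.
By Lemma~\ref{lem:criterion}, strings $\y(\bs{\sigma})$ and $\y(\bs{\sigma}')$ with the same
root are non-confusable if and only if $\bs{\sigma}$ and $\bs{\sigma}'$ clash.

\begin{lemma}
\label{lem:local}
The map $\bs{\sigma} \mapsto \y(\bs{\sigma})$ is injective and takes sets of finite type to
sets of finite type.
A forbidden list for the image can be computed from one for the original set.
\end{lemma}
\begin{proof}
The string $\y(\bs{\sigma})$ begins with $0$.
The differences of its consecutive symbols modulo $3$ are obtained by appending $*$ to
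$\bs{\sigma}$, substituting
\[
  * \mapsto {+}{+} , \quad l_1 \mapsto {+}0{+} , \quad l_3 \mapsto {+}{+}{+}{+}{+} , \quad
  \mathsf{2} \mapsto {+}{+}{+} , \quad \mathsf{3} \mapsto {+}{+}{+}{+} ,
\]
and negating every second piece.
The pieces have bounded length, and their boundaries are exactly the places where $+$ and $-$
are adjacent.
Membership in the range of the map can therefore be checked in windows of bounded length, and
so can the presence of any given substring in $\#\bs{\sigma}\#$.
\end{proof}

A \emph{pattern} is a string over $\{l_1, l_3, *\}$.
Its \emph{cost} is the number of marks $l_1$ plus three times the number of marks $l_3$, i.e.,
the number of symbols it inserts.
The next lemma represents an arbitrary graph by patterns, at a cost that can be tuned exactly.
Its first step is the familiar representation of a graph by intersections of subcubes.

\begin{lemma}
\label{lem:patterns}
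Let $\rho \in (0, \iota_3)$ be rational, let $K$ be a power of $2$, and let $G$ be a graph on a
finite set $\Sigma$.
One can compute positive integers $P, N, e$ with $KP = 2^{\rho e}$, and distinct patterns
$\bs{u}(a, j)$, $a \in \Sigma$, $1 \le j \le P$, of length $N$ and cost $e$, with the following
property.
The patterns $\bs{u}(a,j)$ and $\bs{u}(a',j')$ clash if and only if $j \ne j'$, or $a$ and $a'$
are distinct and non-adjacent.
\end{lemma}
\begin{proof}
First we assign a pattern $\bs{u}(a)$ to each $a \in \Sigma$.
For every pair of distinct non-adjacent vertices take a coordinate at which one of them has
$l_1$, the other has $l_3$, and all other vertices have $*$.
Then give each vertex one or more private coordinates, at which it has $l_1$ and all others
have $*$, so that all costs reach a common value $e_0$.
These patterns are distinct, and they clash exactly for distinct non-adjacent vertices.

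Next consider the strings over $\{l_1, l_3\}$ of cost $f$, extended on the right by $*$'s to
length $f$.
Before the extension none is a prefix of another, so any two of them clash.
Their number $n_f$ satisfies $n_0 = n_1 = n_2 = 1$ and $n_f = n_{f-1} + n_{f-3}$, whence
$n_f \ge r^{f-2}$.
As $1 < 2^\rho < r$, there is an $e > e_0$ such that $P \defeq 2^{\rho e} / K$ is a positive
integer not exceeding $n_{e - e_0}$.
Let $\bs{u}(a, j)$ be $\bs{u}(a)$ followed by the $j$th string of cost $e - e_0$.
\end{proof}

Call two words in $\Sigma^n$ \emph{close} if, at every position, their letters are equal or
adjacent in $G$.
Call a set of nonempty words \emph{local} if it is defined by lists of allowed first letters,
last letters, and pairs of consecutive letters.
The following lemma uses the classical reduction of reachability to bipartite matching
(see, e.g., \cite{chandra}).

\begin{lemma}
\label{lem:machine}
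Given a Turing machine, one can compute a graph $G$ on a finite set $\Sigma$, a local set $L$
of words over $\Sigma$, and a power of two $K$, such that the following holds.
\begin{enumerate}[label=\textnormal{(\roman*)}, leftmargin=0.9cm]
\item
If the machine does not halt on the blank tape, then for every $n \ge 1$ the set
$L \cap \Sigma^n$ can be partitioned into $K^n$ classes of pairwise close words.
\item
If it halts, then for some $n \ge 1$ the set $L \cap \Sigma^n$ contains $K^n + 1$ words no two
of which are close.
\end{enumerate}
\end{lemma}
\begin{proof}
By a standard modification, we may assume that the tape is infinite to the right only, that
the head starts in the first cell and never leaves the tape, that the initial state is not
halting, and that the machine visits every cell unless it halts.
For the last property, let it visit a new cell after each simulated step.

Run the machine on $n$ cells, with one additional rule.
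When the head tries to leave the last cell, it enters an erasing state, walks to the first
cell blanking every cell, and returns to the initial state.
Halting configurations do not change.
Let $\Gamma$ be the set of cell contents, each consisting of a tape symbol and possibly the
head with its state.
Add unused elements so that $K \defeq |\Gamma|$ is a power of $2$.
For $\bs{c} \in \Gamma^n$ define the windows
$\langle \bs{c} \rangle_i \defeq (c_{i-1}, c_i, c_{i+1})$, where $c_0 = c_{n+1} = \#$.
One step of the run is given by a map $F \colon \Gamma^n \to \Gamma^n$ of the form
$(F\bs{c})_i = g(\langle \bs{c} \rangle_i)$.
The rule $g$ does not depend on $n$, and is defined arbitrarily on windows with several heads
or with unused elements.

Let $\bs{s} \in \Gamma^n$ be the initial configuration.
Along its orbit, each step changes at most two cells, and these are adjacent.
If the machine does not halt, the orbit returns to $\bs{s}$ for every $n$.
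If it halts, then for large $n$ the orbit ends in a fixed point other than $\bs{s}$, and so
never returns to $\bs{s}$.

Let $\Sigma$ consist of the triples $(t, \alpha, \beta)$, where $t \in \{0,1,2\}$ and
$\alpha, \beta$ are windows.
Let $L \cap \Sigma^n$ consist of the words $\win(\bs{c})$ and $\wout(\bs{c})$,
$\bs{c} \in \Gamma^n$, and of one word $\wst$, whose $i$th letters are, respectively,
\[
  (0, \langle \bs{c} \rangle_i, \langle \bs{c} \rangle_i) , \qquad
  (1, \langle \bs{c} \rangle_i, \langle F\bs{c} \rangle_i) , \qquad
  (2, \langle \bs{s} \rangle_i, \langle F\bs{s} \rangle_i) .
\]
The set $L$ is local.
Indeed, one has to check that $t$ is constant, that consecutive windows overlap consistently,
and that the outer entries of the end windows are $\#$.
The remaining conditions concern single letters: $\alpha = \beta$ if $t = 0$; the middle of
$\beta$ is $g(\alpha)$ if $t \ne 0$; and, if $t = 2$, the middle of $\alpha$ is a blank cell,
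which carries the head in its initial state when $\alpha$ begins with $\#$, and no head
otherwise.

For all $\alpha, \beta$, let $G$ join $(1, \alpha, \beta)$ to $(0, \alpha, \alpha)$ and to
$(0, \beta, \beta)$, and join $(2, \alpha, \beta)$ to $(1, \alpha, \beta)$ and to
$(0, \beta, \beta)$.
There are no other edges.
Then distinct words with the same $t$ are not close.
The word $\wst$ is close to $\wout(\bs{s})$ and $\win(F\bs{s})$, and to no other word of $L$.
The word $\wout(\bs{c})$ is close to $\win(\bs{c})$ and $\win(F\bs{c})$.
If $\bs{c}$ is in the orbit of $\bs{s}$, it is close to no other word $\win(\bs{c}')$.
To see this, note that closeness means
$\langle \bs{c}' \rangle_i \in \{ \langle \bs{c} \rangle_i, \langle F\bs{c} \rangle_i \}$ for all
$i$, and that a single window covers all the cells in which $\bs{c}$ and $F\bs{c}$ differ.

Let $O \defeq \{F\bs{s}, F^2\bs{s}, \ldots\}$.
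If $\bs{s} \in O$, then $F$ permutes $O$.
Take the classes $\{\wout(\bs{c}), \win(F\bs{c})\}$ for $\bs{c} \in O$ and
$\{\wout(\bs{c}), \win(\bs{c})\}$ for $\bs{c} \notin O$, and add $\wst$ to the class of
$\wout(\bs{s})$.
This proves (i).
If $\bs{s} \notin O$, then no two of the $K^n + 1$ words
\[
  \wst , \qquad \wout(\bs{c}) \ \ (\bs{c} \in O) , \qquad \win(\bs{c}) \ \ (\bs{c} \notin O)
\]
are close.
This proves (ii).
\end{proof}

We now choose the costs so that $K^n$ distinguishable words exactly pay for the symbols they
insert.
One additional word then raises the capacity.

\begin{theorem}
\label{thm:undec}
Fix a rational number $\rho \in (0, \iota_3)$.
Given a Turing machine, one can compute a forbidden list for a root-closed constraint
$S \subseteq \A_3^*$ of finite type with $\iota(S) = \rho$, such that $C(S) > \rho$ if and only
if the machine halts on the blank tape.
Consequently, no algorithm decides, for all such constraints, whether the irreducible strings
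achieve the zero-error capacity.
\end{theorem}
\begin{proof}
Take $G, L, K$ from Lemma~\ref{lem:machine}, and then $P, N, e$ and the patterns from
Lemma~\ref{lem:patterns}.
By appending $*$'s to the patterns, we may assume that $\rho N$ is an integer.

We first choose the roots.
Let $E_d$ be the set of sequences of tiles of total length $d$ that begin and end with $*$.
By the last identity in \eqref{eq:r}, $\sum_d |E_d|\, r^{-d}$ diverges.
Since $2^\rho < r$, we can find $d$ with $|E_d| > 2^{\rho d}$.
Consider the sequences of tiles
\begin{equation}
\label{eq:blocks}
  \mathsf{3}^d \, {*}^N \, \bs{b}_1 \cdots \bs{b}_h , \qquad \bs{b}_1, \ldots, \bs{b}_h \in E_d .
\end{equation}
There are $|E_d|^h$ of them, and each has total length $m \defeq (h+4) d + 2N$.
Choose $h$ so that $\rho (h+4)$ is an integer and $|E_d|^h \ge 2^{\rho m}$.
Select $T \defeq 2^{\rho m} \ge 2$ of the sequences \eqref{eq:blocks} and call them \emph{blocks}.
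Call one block the \emph{separator}, and the others \emph{ordinary}.
Let $X$ be the set of strings $\x(\bs{\tau})$, where $\bs{\tau}$ is a concatenation of blocks.
It consists of $T^k$ strings of length $3 + mk$ for each $k \ge 0$, so its growth rate is $\rho$.

A \emph{segment} of such a concatenation is a maximal run of ordinary blocks.
To \emph{write} on a segment of $n$ blocks, choose a word $a_1 \cdots a_n \in L$ and indices
$j_1, \ldots, j_n \in \{1, \ldots, P\}$, and replace the part ${*}^N$ of its $i$th block by
$\bs{u}(a_i, j_i)$.
This inserts $en$ symbols.
Let $S$ be the set of all $\y(\bs{\sigma})$, where $\bs{\sigma}$ is obtained from a concatenation
of blocks by writing on some of its segments, possibly none.
Then $S$ is root-closed and $S \cap \Irr_3 = X$, so $\iota(S) = \rho$.

We check that $S$ is of finite type.
In the sequences $\bs{\sigma}$, the string $\mathsf{3}^d$ occurs exactly at the beginnings of the
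blocks.
So the property of being a concatenation of blocks, written or not, can be checked in bounded
windows.
The patterns are distinct and differ from ${*}^N$, so each block shows whether it is written and
which letter of $\Sigma$ it carries.
It remains to require that no written block be adjacent to an unwritten ordinary block, and that
the letters obey the three lists defining $L$.
These are conditions on the first block, the last block, and pairs of adjacent blocks.
By Lemma~\ref{lem:local}, $S$ is of finite type, with a computable forbidden list.

Suppose that the machine does not halt.
The ways of writing on a segment of $n$ blocks can then be partitioned into
$K^n P^n = 2^{\rho e n}$ classes, according to the class of the word and the values of the
indices, with no clash within a class.
Fix $\x \in X$, and choose one class for each of its segments, uniformly and independently.
For $\y \in S$ with root $\x$, let $A_{\y}$ be the event that every written segment of $\y$
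belongs to the chosen class.
Then $\Pr\{A_{\y}\} = 2^{-\rho(|\y| - |\x|)}$.
If $A_{\y}$ and $A_{\y'}$ intersect, there is no clash, so $\y$ and $\y'$ are confusable.
A zero-error code of length $\nu$ therefore has at most $2^{\rho(\nu - |\x|)}$ codewords with root
$\x$, and
\[
  M_\nu(S) \le \sum_{k \,:\, 3 + mk \le \nu} T^k \, 2^{\rho(\nu - 3 - mk)} \le \nu \, 2^{\rho \nu} .
\]
Hence $C(S) = \rho$.

Suppose now that the machine halts, and let $I \subseteq L \cap \Sigma^{n_0}$ be a set of
$K^{n_0} + 1$ words no two of which are close.
A \emph{phrase} is a sequence of $n \ge 0$ ordinary blocks followed by the separator.
If $n = n_0$, we require the ordinary blocks to be written with a word from $I$ and arbitrary
indices; otherwise they are unwritten.
Let $\C \subseteq S$ consist of the strings $\y(\bs{\sigma})$, where $\bs{\sigma}$ is a
concatenation of phrases.
Two different concatenations either give different roots or clash, so $\C$ is a zero-error code.
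Counting phrases by the number of symbols they contribute, we get the series
\[
  \Phi(z) = \sum_{n \ne n_0} (T-1)^n z^{m(n+1)}
     + (T-1)^{n_0} z^{m(n_0+1)} \, (K^{n_0} + 1) P^{n_0} z^{e n_0} .
\]
At $z = 2^{-\rho}$ we have $z^m = 1/T$ and $z^e = 1/(KP)$, and therefore
\[
  \Phi(2^{-\rho}) = 1 + \frac{1}{T} \Big( 1 - \frac1T \Big)^{n_0} K^{-n_0} > 1 .
\]
So $\Phi(z) > 1$ also for some $z < 2^{-\rho}$.
For this $z$, the sum $\sum_{\y \in \C} z^{|\y|} = z^3 \sum_{k \ge 0} \Phi(z)^k$ diverges, and
$C(S) \ge -\log z > \rho$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:undec} concerns exact comparison and does not exclude approximating $C(S)$.
That task includes approximating the Shannon capacity $\Theta(G)$ \cite{shannon} of an arbitrary
graph.
Take the patterns $\bs{u}(a)$ from the proof of Lemma~\ref{lem:patterns}, of length $N_0$ say, and
let $S$ consist of the strings $\y\big( (\mathsf{3}\,{*}^{N_0})^k \big)$ and
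$\y\big( \mathsf{3}\,\bs{u}(a_1) \cdots \mathsf{3}\,\bs{u}(a_k) \big)$.
This constraint is root-closed and of finite type, with $\iota(S) = 0$.
Two strings of the second form with the same $k$ are confusable exactly when their words
$a_1 \cdots a_k$ are close, so $C(S) = \log \Theta(G) / (4 + 2N_0 + e_0)$.
\myqed
\end{remark}

\section{Conclusion}

For tandem duplications of length $\leqthree$, the optimality of irreducible strings depends on
there being enough of them.
It holds under every root-closed constraint that leaves them a rate of at least $\iota_3$, so the
unconstrained ternary channel lies exactly on the boundary.
At every smaller rate it can fail, by an amount whose maximum we have determined for all
$q \ge 3$.
At positive rational rates below $\iota_3$, whether it fails is undecidable for constraints of
finite type.

The constraints in Theorem~\ref{thm:undec} contain the roots of their members, but not all the
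intermediate ancestors.
We do not know whether optimality is decidable for constraints of finite type that are closed
under undoing a single duplication, as is the one in Example~\ref{ex:10}.

\end{document}
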